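# Spectral Gaps and Sample Complexity of Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how eigenvalues govern the cost of learning an $\epsilon$-optimal policy of an ergodic average-reward Markov decision process (MDP). Chen and Wang (2016) conjectured that this cost depends on the spectral gap. Prescribe any list $0<g_1\le\dots\le g_{|\mathcal S|-1}\le1$ of nonzero eigenvalues for the matrices $I-P_\pi$. If policies may change the gap $g_1$ by a relative amount $13\epsilon$, the minimax sample complexity is $\tilde\Theta\big(\frac{|\mathcal S||\mathcal A|}{\epsilon^2}\sum_{k\ge1}\frac1{g_k}\big)$. If they may change it by at most $\epsilon/8$, the gap drops out. The complexity then lies between $\Omega\big(\frac{|\mathcal S||\mathcal A|}{\epsilon^2}\sum_{k\ge2}\frac1{g_k}\big)$ and $\tilde{\mathcal O}\big(\frac{|\mathcal S||\mathcal A|}{\epsilon^3}\sum_{k\ge2}\frac1{g_k}\big)$, and the lower bound is attained up to a logarithm as $g_1\to0$. When only a lower bound $g$ on the gap is given, the complexity is $\tilde\Theta\big(\frac{|\mathcal S|^2|\mathcal A|}{g\epsilon^2}\big)$.

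## 1. Introduction

Sample complexity bounds for an MDP involve a time scale, which is $1/(1-\gamma)$ under discounting and the number of periods under a finite horizon. Chen and Wang (2016) proved such bounds for their stochastic primal-dual methods. An average-reward problem has no given time scale. In their Section 5.3, they conjectured that its sample complexity depends on the spectral gap of the underlying Markov chains.

Later work found the minimax rates in terms of mixing time, diameter and bias span. Those rates do not settle the spectral question, because the chains of an MDP need not be reversible. We show that the gap is in general only one of $|\mathcal S|-1$ contributions, and that sometimes it is the only eigenvalue that does not contribute.

Write $K_1=\sum_{k\ge1}1/g_k$ and $K_2=\sum_{k\ge2}1/g_k$. This paper makes three contributions.

1. We prove a lower bound for every nonnegative real spectrum. We construct MDPs in which *all policies have exactly that spectrum*, and on which every adaptive algorithm needs
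$$\Omega\left(\frac{|\mathcal S||\mathcal A|K_2}{\epsilon^2}\right)$$
samples. This is $\Omega(|\mathcal S|^2|\mathcal A|/\epsilon^2)$ even when every $P_\pi$ has eigenvalues $1,0,\dots,0$.

2. We show that the omission of $g_1$ is necessary. If all policies have nearly the same gap, a discounted problem with horizon $\mathcal O(K_2/\epsilon)$ solves the average-reward problem. The sample complexity therefore stays bounded as the gap closes, even when mixing time, diameter and bias span diverge.

3. We locate the transition up to a constant factor. The term $1/g_1$ enters once the relative variation of the gap across policies exceeds a constant multiple of $\epsilon$.

**Paper Organization** Section 2 gives the model and related works. Section 3 studies the slowest eigenvectors of different policies. Section 4 presents the algorithm and the hard instances. The main results are in Section 5 and the remaining proofs are in Section 6.

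**Notations** We write $n=|\mathcal S|$ and $m=|\mathcal A|$. The all-ones vector is $e$, and $\mathrm{sp}(x)=\max_ix_i-\min_ix_i$. Multiplication by a stochastic matrix does not increase $\mathrm{sp}$. The symbols $\mathcal O,\Omega$ hide absolute constants, and a tilde also hides logarithms.

## 2. Background

### 2.1 Average-Reward Markov Decision Process

An MDP $\mathcal M$ has transition probabilities $P_a(i,j)$ and rewards $r_a(i)\in[0,1]$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$, and we put $L_\pi=I-P_\pi$.

We call $\mathcal M$ *ergodic* if every $P_\pi$ is irreducible. The gain of $\pi$ is then $\rho^\pi=\mu_\pi^Tr_\pi$, where $\mu_\pi$ is the stationary distribution. A bias of $\pi$ is a solution of $L_\pi h=r_\pi-\rho^\pi e$. The policy is $\epsilon$-optimal if $\rho^\pi\ge\rho^*-\epsilon$, where $\rho^*=\max_\pi\rho^\pi$. We also use the discounted value $v_\gamma^\pi=(I-\gamma P_\pi)^{-1}r_\pi$ and its optimum $v_\gamma^*$.

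The learner queries a sampling oracle, which on input $(i,a)$ returns a state drawn from $P_a(i,\cdot)$. We take the rewards as known. This only strengthens the lower bounds. Unknown rewards add $\mathcal O(nm\epsilon^{-2}\ln(nm/\delta))$ queries to the upper bounds, by Hoeffding's inequality.

### 2.2 Spectral Classes

**Definition 1** *For an ergodic MDP, let $g_1(\pi),\dots,g_{n-1}(\pi)$ be the nonzero eigenvalues of $L_\pi$, listed with multiplicity by increasing modulus. Put*
$$K_j(\pi)=\sum_{k\ge j}\frac1{|g_k(\pi)|},\qquad \eta(\mathcal M)=\sup_{\pi,\pi'}\frac{|g_1(\pi)|}{|g_1(\pi')|}-1.$$
*We call $|g_1(\pi)|$ the spectral gap of $\pi$ and $\eta(\mathcal M)$ the spread of $\mathcal M$.*

These eigenvalues may be complex. They have positive real part and modulus at most 2.

**Definition 2** *Fix $\mathbf g=(g_1,\dots,g_{n-1})$ with $0<g_1\le\dots\le g_{n-1}\le1$, and fix $\eta\in[0,1]$. The class $\mathfrak M(\mathbf g,\eta)$ consists of the ergodic MDPs in which every policy satisfies*
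$$g_1(\pi)\in\left[\frac{g_1}{1+\eta},\,g_1\right],\qquad g_k(\pi)=g_k\quad(k\ge2).$$
*We write $K_j=\sum_{k\ge j}1/g_k$.*

The *minimax sample complexity* of a class is the least $T$ such that some algorithm, with at most $T$ adaptive queries, returns an $\epsilon$-optimal policy with probability at least $3/4$ on every member. For $\mathfrak M(\mathbf g,\eta)$ we denote it by $T(\mathbf g,\eta,\epsilon)$.

### 2.3 Related Works

Wang (2017) and Jin and Sidford (2020) extended primal-dual learning to average rewards under mixing assumptions. The minimax rate $\tilde\Theta(nm\,t_{\rm mix}/\epsilon^2)$ is due to Jin and Sidford (2021) and Wang, Blanchet and Glynn (2023). Wang, Wang and Yang (2022) gave a reduction to discounting whose horizon is proportional to the bias span, and a lower bound in terms of the diameter.

The sharpest span-based bounds that we know are those of Zurek and Chen (2024, 2026). We use three of their results, each of which draws $N$ samples per state-action pair and holds with probability at least $1-\delta$.

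- **(F1)** (2026, Theorem 4.1; up to logarithms, Li et al., 2020.) An optimal policy $\hat\pi$ of the empirical discounted MDP satisfies $\|v_\gamma^*-v_\gamma^{\hat\pi}\|_\infty\le37\sqrt{\ln(16nm/\delta)/((1-\gamma)^3N)}$.
- **(F2)** (2026, Theorem 4.2.) If an ergodic MDP has optimal bias span at most a known $H$, then $N=\mathcal O(H\epsilon^{-2}\ln(nm/\delta))$ suffices to find an $\epsilon$-optimal policy.
- **(F3)** (2024.) Consider any MDP, possibly multichain, with optimal bias span at most $H$. Suppose that every policy reaches its recurrent states in expected time at most $B$, where $B,H\ge1$ are known. Then $N=\mathcal O\big(\frac{B+H}{\epsilon^2}\ln\frac{nm(B+H)}{\delta\epsilon}\big)$ suffices to find a policy whose gain is $\epsilon$-optimal from every state.

For a single chain, $\sum_k1/g_k$ is Kemeny's constant, whose role in perturbation bounds is classical (Hunter, 2006). Our upper bound in terms of $K_1$ is a direct consequence of (F2). It is also known that nonreversible chains can be much slower than their eigenvalue gap suggests (Jerison, 2013; Mehta and Schulman, 2019). Chatterjee (2023) studies a different gap, defined by singular values.

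We borrow several tools. The forest identities are from Chebotarev and Agaev (2002); see Avena and Gaudillière (2018) for their connection with hitting times. The symmetric blocks go back to Perfect and Mirsky (1965). Restarts that preserve eigenvalues come from Brauer (1952) and appear in the winning streak chain (Levin and Peres, 2017). The testing argument follows Auer et al. (2002), and Family I below adapts the mechanism of Jin and Sidford (2021). The sign-matching step in Theorem 1 resembles that of Rohn (1989) for interval matrices.

To our knowledge, the lower bound for a prescribed spectrum, the gap-free upper bound and the transition between the two regimes are new.

## 3. Slow Modes of Markov Decision Processes

A *slow mode* of $\pi$ is a real vector $f$ with $L_\pi f=g_1(\pi)f$. At horizons well below the inverse gap, a normalized discounted value can differ from the gain by a slow mode of constant size. Different policies have different slow modes, which seems to rule out comparing gains at such horizons. However, when the spread is small, one initial distribution nearly cancels the slow modes of any two given policies.

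**Theorem 1 (Common Neutral Distribution)** *Let $\mathcal M$ be ergodic with $n\ge3$. Suppose that every policy satisfies $K_2(\pi)\le\kappa$ and $|g_1(\pi)|\le1/(10\kappa)$. Then for any policies $\pi,\pi'$ there is a probability vector $\zeta$ such that*
$$|\zeta^Tf|\le\eta(\mathcal M)\,\|f\|_\infty$$
*whenever $f$ is a slow mode of $\pi$ or of $\pi'$.*

*Proof.* For $t\in[0,1]^n$, let $\pi_t$ be the policy that, at state $i$, follows $\pi'$ with probability $t_i$ and $\pi$ otherwise. Every $g_k(\pi_t)$ with $k\ge2$ has modulus at least $1/\kappa$. Hence $g_1(\pi_t)$ is simple, real and positive, and both it and its left eigenline depend continuously on $t$. The cube is simply connected, so we may choose a left eigenvector $\psi_t$ continuously in $t$, with $\|\psi_t\|_1=2$.

By Brouwer's theorem, the map that sends $t$ to the coordinatewise projection of $t+\psi_t$ onto $[0,1]^n$ has a fixed point. Fix such a $t$, and write $\psi=\psi_t$, $g=g_1(\pi_t)$ and $P=P_{\pi_t}$. Then
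$$t_i=1\ \text{ if }\psi(i)>0,\qquad t_i=0\ \text{ if }\psi(i)<0.\tag{1}$$

Since $\psi^Te=0$, the positive and negative parts $\psi_+,\psi_-$ are probability vectors. The equation $\psi^TP=(1-g)\psi^T$ lets us define
$$\zeta^T=\frac{\psi_+^TP-(1-g)\psi_+^T}{g}=\frac{\psi_-^TP-(1-g)\psi_-^T}{g}.\tag{2}$$
At each coordinate one of $\psi_+,\psi_-$ vanishes, and the corresponding expression is nonnegative there. So $\zeta\ge0$. Also $\zeta^Te=1$.

By (1), we have $\psi_+^TP=\psi_+^TP_{\pi'}$. If $f$ is a slow mode of $\pi'$, the first expression in (2) gives
$$\zeta^Tf=\frac{g-g_1(\pi')}{g}\,\psi_+^Tf,$$
whose modulus is at most $\eta(\mathcal M)\|f\|_\infty$. For a slow mode of $\pi$, use the second expression and $\psi_-^TP=\psi_-^TP_\pi$. ∎

This yields a reduction to discounting in which the size of the gap does not appear. Its proof is in Section 6.1.

**Theorem 2 (Gap-Free Reduction)** *Let $\mathcal M$ be ergodic with $n\ge3$ and $K_2(\pi)\le\kappa$ for all $\pi$. For every $\gamma\in(0,1)$ and every policy $\pi$,*
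$$\rho^*-\rho^\pi\le(1-\gamma)\|v_\gamma^*-v_\gamma^\pi\|_\infty+27\kappa\,\frac{1-\gamma}{\gamma}+4\eta(\mathcal M).$$

The distribution $\zeta$ depends on transitions that may be too rare to observe. The discounted policy must therefore be good from every state. This is the *absolute* optimality studied by Chen and Wang (2016).

## 4. A Learning Method and Two Hard Families

Theorem 2 suggests the following method.

---

**Algorithm 1** Empirical Planning at the Horizon of the Remaining Eigenvalues

**Input:** sampling oracle, $\kappa$, $\epsilon$, $\delta$

1. Set $\gamma=\big(1+\frac{\epsilon}{216\kappa}\big)^{-1}$ and $N=\Big\lceil\frac{296^2\ln(16nm/\delta)}{(1-\gamma)\epsilon^2}\Big\rceil$.
2. Query every state-action pair $N$ times and form the empirical MDP.

**Output:** an optimal policy of the empirical MDP at discount factor $\gamma$

---

We next construct the hard instances. Fix $\mathbf g$, and let $n\ge4$, $m\ge2$ and $0<\epsilon\le2^{-10}$.

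**Blocks with Prescribed Eigenvalues** For $0<q_1\le\dots\le q_b\le q_{b+1}=1$, define
$$B[q_1,\dots,q_b]=\sum_{k=1}^b(q_{k+1}-q_k)E_k.$$
Here $E_k$ is the $b\times b$ matrix that keeps the first $k-1$ coordinates and replaces the others by their average. The $E_k$ are nested orthogonal projections of ranks $1,\dots,b$. Hence the block is symmetric and nonnegative, has eigenvalues $1-q_k$, and has row sums $1-q_1$.

**Hidden Actions** Each family has a set $\mathcal D$ of decision states, with weights $\omega_i$ that sum to 1. A member is indexed by $z\in\mathcal A^{\mathcal D}$. Given a parameter $\alpha\le1/2$, put $\alpha_{ia}=\alpha$ if $a=z_i$, and $\alpha_{ia}=0$ otherwise. Outside $\mathcal D$, all actions coincide.

**Family I: A Moving Gap** There are $n-1$ decision states with reward 1 and equal weights, and one state $\bot$ with reward 0. Put $\beta=g_1/2$ and $\alpha=24\epsilon$.

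- From $i\in\mathcal D$ under action $a$, the chain moves within $\mathcal D$ according to $B[g_1,\dots,g_{n-1}]$. In addition, it jumps to a uniform state of $\mathcal D$ with probability $\beta(1+\alpha_{ia})$, and to $\bot$ with probability $\beta(1-\alpha_{ia})$.
- From $\bot$, it jumps to a uniform state of $\mathcal D$ with probability $\beta$ and otherwise stays.

**Family II: A Fixed Spectrum** Put $d=\lfloor(n-1)/3\rfloor$ and $F=n-1-2d$. For $j=1,\dots,d$, let $x_j=g_{2j-1}$ and $y_j=g_{2j}$. Define
$$X=\sum_j\frac1{x_j},\qquad Y=\sum_j\frac1{y_j},\qquad\beta=\frac1{4X},\qquad p=\frac1{8Y},\qquad\alpha=512\epsilon.$$

Form $d$ groups of eigenvalues, with $y_j$ in group $j$. Distribute the $F$ numbers $g_{2d+1},\dots,g_{n-1}$ among them so that group $j$ receives at least $\lfloor F/(y_jY)\rfloor$. Let $B_j$ be the block of group $j$, acting on a set of states $C_j$. The least number in group $j$ is $y_j$, so $B_j$ has row sums $1-y_j$. Moreover $|C_j|\ge F/(y_jY)$.

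Let $\mathcal D=\bigcup_jC_j$, with weights
$$\omega_i=\frac1{y_jY|C_j|}\le\frac1F\qquad(i\in C_j).$$
The other states are $u_1,\dots,u_d$ and $\bot$, which makes $n$ states in total. The reward is 1 at each $u_j$ and 0 elsewhere. Put $C_{d+1}=\{\bot\}$ and $u_{d+1}=\bot$.

From every state, the chain restarts at a uniform state of $C_1$ with probability $\beta$. The remaining transitions are as follows.

- From $i\in C_j$ under action $a$, it moves within $C_j$ according to $B_j$. It goes to $u_1$ with probability $p(1+\alpha_{ia})$, to $\bot$ with probability $p(1-\alpha_{ia})$, and to a uniform state of $C_{j+1}$ with probability $y_j-\beta-2p$.
- From $u_j$, it stays with probability $1-x_j$ and goes to $u_{j+1}$ with probability $x_j-\beta$.
- From $\bot$, it stays with probability $1-\beta$.

These are valid transition laws, because $X\ge Y$ gives
$$\beta+2p\le\frac1{2Y}\le\frac{y_j}2,\qquad\beta\le\frac{x_j}4.\tag{3}$$

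## 5. Main Results

Throughout this section, $n\ge4$, $m\ge2$ and $0<\epsilon\le2^{-10}$.

### 5.1 Case I: The Gap Varies with the Policy

In this case every eigenvalue contributes its own time scale.

**Theorem 3 (Minimax Sample Complexity, Large Spread)** *For every $\mathbf g$ and every $\eta\in[13\epsilon,1]$,*
$$\Omega\left(\frac{|\mathcal S||\mathcal A|K_1}{\epsilon^2}\right)\le T(\mathbf g,\eta,\epsilon)\le\mathcal O\left(\frac{|\mathcal S||\mathcal A|K_1}{\epsilon^2}\ln(|\mathcal S||\mathcal A|)\right).$$

*Proof Outline.* Family I forces the term $1/g_1$, and Family II forces $K_2$. The upper bound follows by bounding the bias span. ∎

### 5.2 Case II: The Gap Is Nearly Constant

We first state the guarantee for Algorithm 1. It allows complex eigenvalues, and it allows all eigenvalues after the first to vary with the policy.

**Theorem 4 (Gap-Free PAC Sample Complexity)** *Let $\mathcal M$ be ergodic with $\eta(\mathcal M)\le\epsilon/8$ and $K_2(\pi)\le\kappa$ for all $\pi$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy. Its sample size is*
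$$\mathcal O\left(\frac{|\mathcal S||\mathcal A|\,\kappa}{\epsilon^3}\ln\frac{|\mathcal S||\mathcal A|}{\delta}\right).$$

Bounds in terms of the bias span cannot give this result. In Family II the spread is zero, while every policy has bias span at least $3/(4g_1)$ (Lemma 5).

**Theorem 5 (Minimax Sample Complexity, Small Spread)** *For every $\mathbf g$ and every $\eta\in[0,\epsilon/8]$,*
$$\Omega\left(\frac{|\mathcal S||\mathcal A|K_2}{\epsilon^2}\right)\le T(\mathbf g,\eta,\epsilon)\le\mathcal O\left(\frac{|\mathcal S||\mathcal A|\min\{K_1,K_2/\epsilon\}}{\epsilon^2}\ln(|\mathcal S||\mathcal A|)\right).$$
*Moreover, if the other parameters are fixed and $g_1$ is sufficiently small, then*
$$T(\mathbf g,\eta,\epsilon)=\mathcal O\left(\frac{|\mathcal S||\mathcal A|K_2}{\epsilon^2}\ln\frac{|\mathcal S||\mathcal A|K_2}{\epsilon}\right).\tag{4}$$

The policy can thus be learned at a cost that does not involve $g_1$. The optimal gain cannot.

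**Theorem 6 (Estimating the Optimal Gain)** *For every $\mathbf g$, estimating $\rho^*$ within $\epsilon$ with probability at least $3/4$ on $\mathfrak M(\mathbf g,0)$ requires at least $1/(50g_1\epsilon^2)$ queries.*

### 5.3 Summary, Discussions and Extensions

The most direct reading of the conjecture of Chen and Wang assumes only a lower bound on the gap. It has the following answer.

**Theorem 7 (Sample Complexity under a Gap Alone)** *Let $g\in(0,1]$. Consider the ergodic MDPs in which every eigenvalue $\lambda\ne1$ of every $P_\pi$ satisfies $|\lambda|\le1-g$. Their minimax sample complexity is*
$$\tilde\Theta\left(\frac{|\mathcal S|^2|\mathcal A|}{g\,\epsilon^2}\right),$$
*where the two bounds differ by a factor $\mathcal O(\ln(|\mathcal S||\mathcal A|))$.*

We close with three remarks.

- The lower bounds allow adaptive queries, and the upper bounds sample all pairs equally. Wherever the bounds match, adaptive sampling can save at most a logarithm in the worst case.
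- Theorem 5 is tight up to logarithms for every spectrum at fixed $\epsilon$. It is also tight in $\epsilon$ when $1/g_1=\mathcal O(K_2)$ and when $g_1\to0$. Between these ranges, a factor of at most $1/\epsilon$ remains open. Our proof of (4) does not quantify how small $g_1$ must be.
- Only one eigenvalue can be discarded. By Theorem 5, the term $1/g_2$ is necessary even if all policies share a spectrum that is known to the learner.

## 6. Technical Proofs

### 6.1 Analysis of the Upper Bounds

Put $s=(1-\gamma)/\gamma$ and $w^\pi=(1-\gamma)v_\gamma^\pi$. For any stochastic $P$ with $L=I-P$, the matrix $R=s(sI+L)^{-1}=(1-\gamma)(I-\gamma P)^{-1}$ is stochastic. Since $RL=s(I-R)$, we have
$$w^\pi=R_\pi r_\pi,\qquad\|RLh\|_\infty\le s\,\mathrm{sp}(h)\quad\text{for all }h.\tag{5}$$

#### 6.1.1 Preliminary Lemmas

The next two lemmas concern a single policy of an ergodic MDP with $n\ge3$. We drop $\pi$ from the notation.

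**Lemma 1** *There are stochastic matrices $J_0=e\mu^T$, $J_1$ and $J_2$ that commute with $L$, and positive numbers $\tau_1,\tau_2$, such that*
$$I-J_0=\tau_1LJ_1,\qquad I-J_1=\tau_2LJ_2,\tag{6}$$
$$\tau_1=\sum_k\frac1{g_k},\qquad\tau_1\tau_2=\sum_{k<l}\frac1{g_kg_l}.\tag{7}$$
*In particular, the bias has span at most $K_1(\pi)$.*

*Proof.* Write
$$\det(zI+L)=z\prod_k(z+g_k)=\sum_{k=0}^{n-1}c_kz^{k+1},\qquad\mathrm{adj}(zI+L)=\sum_{k=0}^{n-1}z^kA_k.$$
The product is a real polynomial with roots in the open left half-plane, so every $c_k$ is positive.

By the matrix-forest theorem (Chebotarev and Agaev, 2002), $A_k(i,j)$ is the total weight of the spanning forests with $k+1$ roots in which $i$ leads to the root $j$. The weight of a forest is the product of its transition probabilities. Thus $A_k\ge0$.

Compare coefficients in
$$(zI+L)\,\mathrm{adj}(zI+L)=\mathrm{adj}(zI+L)\,(zI+L)=\det(zI+L)\,I.$$
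This shows that each $A_k$ commutes with $L$, that $LA_0=0$, and that $A_{k-1}+LA_k=c_{k-1}I$. Applying the second equality to $e$ gives $A_ke=c_ke$.

Put $J_k=A_k/c_k$ and $\tau_k=c_k/c_{k-1}$. Then (6) and (7) follow. Since $J_0$ is stochastic and $J_0L=0$, we have $J_0=e\mu^T$. Finally, $\tau_1J_1r$ is a bias by (6), and its span is at most $\tau_1\le K_1(\pi)$. ∎

**Lemma 2** *Suppose that $K_2(\pi)\le\kappa$ and $|g_1|\le1/(10\kappa)$. Then*
$$r-\rho e=f+Lh,$$
*where $f$ is a slow mode, $\|f\|_\infty\le2$ and $\mathrm{sp}(h)\le7\kappa$.*

*Proof.* As in Theorem 1, $g_1$ is simple, real and positive. Let $Z$ be the real invariant subspace of $L$ belonging to $g_2,\dots,g_{n-1}$. It is invariant under each $J_k$. On $Z$, the seminorm $\mathrm{sp}$ is a norm, and we write $\|\cdot\|_Z$ for the induced operator norm. Decompose $r-\rho e=f+y$, where $f$ is a slow mode and $y\in Z$.

Each $1/g_k$ has positive real part, so (7) gives
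$$1\le\tau_1g_1\le1.1,\qquad\tau_2\le g_1\left(\frac\kappa{g_1}+\frac{\kappa^2}2\right)\le1.05\kappa,\qquad\theta:=\frac{\tau_2}{\tau_1}\le0.105.$$
On $Z$ we have $J_0=0$. Hence (6) gives
$$J_1=(\tau_1L)^{-1},\qquad J_1-J_1^2=\theta J_2\qquad\text{on }Z.$$
The eigenvalues of $J_1$ on $Z$ are $1/(\tau_1g_k)$ for $k\ge2$. They have modulus at most $g_1\kappa\le0.1$.

Let $C(x)=(1-\sqrt{1-4x})/2$. Its power series has nonnegative coefficients and radius of convergence $1/4$. It satisfies $C(x)\le2x$ on $[0,1/4]$, and $C(z-z^2)=z$ for $|z|<1/5$. The holomorphic functional calculus therefore gives $J_1=C(\theta J_2)$ on $Z$. Since $J_2$ is stochastic, $\|J_2\|_Z\le1$, and so
$$\|J_1\|_Z\le C(\theta)\le2\theta\le0.21.$$

By (6), $J_1f=f/(\tau_1g_1)$. Therefore
$$\frac{\mathrm{sp}(f)}{1.1}\le\mathrm{sp}(J_1r)+\mathrm{sp}(J_1y)\le1+0.21\,(1+\mathrm{sp}(f)).$$
It follows that $\mathrm{sp}(f)\le2$ and $\mathrm{sp}(y)\le3$. Since $\mu^Tf=0$, we also have $\|f\|_\infty\le2$.

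Finally, put $h=\tau_1J_1y$. Then $Lh=y$ and $\mathrm{sp}(h)\le6\tau_1\theta=6\tau_2\le7\kappa$. ∎

#### 6.1.2 Proofs of Theorems 2 and 4 and the Remaining Upper Bounds

**Proof of Theorem 2** Write $\eta=\eta(\mathcal M)$. We may assume $\eta\le1/4$, since otherwise the right side exceeds 1. Let $\pi^*$ maximize the gain, and put $\Delta=(1-\gamma)\|v_\gamma^*-v_\gamma^\pi\|_\infty$. Then $w^{\pi^*}-w^\pi\le\Delta e$.

Suppose first that some policy has gap larger than $1/(10\kappa)$. Then every policy $\pi'$ has $K_1(\pi')\le12.5\kappa+\kappa$. Lemma 1 and (5) give
$$\|w^{\pi'}-\rho^{\pi'}e\|_\infty\le13.5\,s\kappa.$$
Hence $\rho^*-\rho^\pi\le\Delta+27s\kappa$.

Otherwise, Theorem 1 and Lemma 2 apply. For $\pi'\in\{\pi,\pi^*\}$, Lemma 2 and (5) give
$$\left\|w^{\pi'}-\rho^{\pi'}e-\frac{s}{s+g_1(\pi')}f^{\pi'}\right\|_\infty\le7s\kappa,$$
where $f^{\pi'}$ is a slow mode of $\pi'$ with $\|f^{\pi'}\|_\infty\le2$. Take $\zeta$ from Theorem 1 for the pair $\pi,\pi^*$. Then $|\zeta^Tw^{\pi'}-\rho^{\pi'}|\le2\eta+7s\kappa$ for both policies. Hence $\rho^*-\rho^\pi\le\Delta+4\eta+14s\kappa$. ∎

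**Proof of Theorem 4** By (F1), the first term in Theorem 2 is at most $\epsilon/8$ with probability at least $1-\delta$. The second term equals $\epsilon/8$, and the third is at most $\epsilon/2$. Since $\kappa\ge1/2$, we have $1/(1-\gamma)=1+216\kappa/\epsilon=\mathcal O(\kappa/\epsilon)$, which gives the sample size. ∎

**Upper Bounds in Theorems 3, 5 and 7** Every policy of a member of $\mathfrak M(\mathbf g,\eta)$ has $K_1(\pi)\le2K_1$. In Theorem 7, every policy has $K_1(\pi)\le(n-1)/g$. Lemma 1 and (F2) give the corresponding bounds. Theorem 4 with $\kappa=K_2$ gives the bound involving $K_2/\epsilon$.

It remains to prove (4). Run the algorithm of (F3) with $B=K_2$, $H=2K_2$, accuracy $\epsilon/8$ and $\delta=1/8$. Its sample size is that of (4) and does not depend on $g_1$. Suppose that it fails to be $\epsilon$-optimal with probability greater than $1/4$ on a sequence of MDPs $\mathcal M_j\in\mathfrak M(\mathbf g^{(j)},\eta)$, where $g_1^{(j)}\to0$ and the other eigenvalues are fixed. Pass to a subsequence along which the transition probabilities converge to some $\bar P$. Let $\bar{\mathcal M}_j$ have transitions $\bar P$ and the rewards of $\mathcal M_j$.

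We check the hypotheses of (F3) for $\bar{\mathcal M}_j$. Fix a policy, and let $\bar L$ be the limit of its matrices $L_\pi$. The eigenvalues of $\bar L$ are $0,0,g_2,\dots,g_{n-1}$. The restriction of $\bar L$ to the transient states is invertible, and its eigenvalues form a sub-multiset of $g_2,\dots,g_{n-1}$. Its inverse $G$ counts expected visits, so $G(i,l)\le G(l,l)$. The expected transient time is therefore at most $\mathrm{tr}\,G\le K_2$.

By (7), $\tau_1\to\infty$ and $\tau_2\to K_2$. Subsequential limits in (6) give stochastic matrices with
$$\bar L\bar J_1=0,\qquad I-\bar J_1=K_2\bar L\bar J_2.$$
Thus every reward vector can be written as $r=\bar J_1r+\bar Lh$, where $h=K_2\bar J_2r$ has span at most $K_2$. The gain vector is $\bar J_1r$. The bias is $h$ minus its long-run average, so its span is at most $2K_2$. Hence (F3) applies. By (5), the normalized discounted value is also within $sK_2$ of the gain vector.

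Take $s=\epsilon/(232K_2)$. The laws of the samples under $\mathcal M_j$ and $\bar{\mathcal M}_j$ approach each other in total variation. The discounted values approach each other uniformly over policies. So under $\mathcal M_j$, with probability at least $7/8-o(1)$, the output satisfies
$$(1-\gamma)\|v_\gamma^*-v_\gamma^{\hat\pi}\|_\infty\le\frac\epsilon8+2sK_2+o(1).$$
Theorem 2 then bounds its loss in gain by $\epsilon/8+29sK_2+\epsilon/2+o(1)=3\epsilon/4+o(1)$. This is a contradiction for large $j$. ∎

### 6.2 Analysis of the Hard Families

For a policy $\pi$ and an index $z$, put
$$\phi_i=\pi(z_i\mid i),\qquad\bar\phi=\sum_{i\in\mathcal D}\omega_i\phi_i.$$
In both families, the hidden action changes a coin with probabilities $(1-2q,q,q)$ into one with probabilities $(1-2q,\,q(1+\alpha),\,q(1-\alpha))$. Here $q=\beta$ in Family I and $q=p$ in Family II. Given the coin, the law of the next state does not depend on the action. Hence the Kullback–Leibler divergence from the ordinary transition law to the hidden one is at most
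$$-q\ln(1-\alpha^2)\le2q\alpha^2=:D.\tag{8}$$

#### 6.2.1 Preliminary Lemmas

**Lemma 3** *Suppose that $\omega_i\le\bar\omega$ for all $i$, and that $\rho^*-\rho^\pi\ge6\epsilon(1-\bar\phi)$ for every $z$ and $\pi$. An algorithm that makes at most $T$ queries and succeeds with probability at least $3/4$ for every $z$ must have*
$$T\ge\frac{m}{2048\,\bar\omega D}.$$

*Proof.* An $\epsilon$-optimal output $\hat\pi$ has $\bar\phi\ge5/6$, so $\mathbf E\bar\phi\ge5/8$ for every $z$. Let $N_i$ count the queries at state $i$, and put $N_0=16\bar\omega T$. Then $\sum_i\omega_i\mathbf 1\{N_i>N_0\}\le1/16$. With $U_{ia}=\hat\pi(a\mid i)\,\mathbf 1\{N_i\le N_0\}$, we obtain
$$\sum_i\omega_i\,\mathbf E\,U_{iz_i}\ge\frac9{16}\qquad\text{for every }z.$$

Average over uniform $z$. There are a state $i$ and values of the other coordinates of $z$ such that $\frac1m\sum_a\mathbf E_aU_{ia}\ge9/16$, where $\mathbf E_a$ refers to $z_i=a$. Let $\mathbf E_0$ refer to the same MDP with no hidden action at $i$.

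Stop the algorithm just before any query that would make $N_i$ exceed $N_0$. Each $U_{ia}$ is determined by the stopped run. Let $N_{ia}$ count the queries of this run at $(i,a)$. The chain rule for divergence, (8) and Pinsker's inequality give
$$\mathbf E_aU_{ia}\le\mathbf E_0U_{ia}+\sqrt{D\,\mathbf E_0N_{ia}/2}.$$
We have $\sum_aU_{ia}\le1$ and $\sum_aN_{ia}\le N_0$. Averaging over $a$ and using concavity yields
$$\frac9{16}\le\frac1m+\sqrt{\frac{DN_0}{2m}}.$$
Since $m\ge2$, this forces $N_0\ge m/(128D)$. ∎

**Lemma 4** *Family I lies in $\mathfrak M(\mathbf g,13\epsilon)$, and $\rho^*-\rho^\pi\ge6\epsilon(1-\bar\phi)$ for every policy.*

*Proof.* Every $P_\pi$ is irreducible, since $\bot$ communicates with all states. The eigenvectors of $B[g_1,\dots,g_{n-1}]$ that are orthogonal to $e$, extended by zero at $\bot$, are eigenvectors of $P_\pi$. They account for the eigenvalues $1-g_2,\dots,1-g_{n-1}$. Another eigenvalue is 1. The trace shows that the last is $1-g_1+\beta\alpha\bar\phi$. Thus
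$$g_1(\pi)=g_1(1-12\epsilon\bar\phi)\in\left[\frac{g_1}{1+13\epsilon},\,g_1\right].$$

The block has constant column sums, and all other flow into $\mathcal D$ is uniform. Hence $\mu_\pi$ is constant on $\mathcal D$. Balancing the flow at $\bot$ gives $\rho^\pi\beta(1-\alpha\bar\phi)=(1-\rho^\pi)\beta$. Therefore $\rho^\pi=1/(2-\alpha\bar\phi)$, and
$$\rho^*-\rho^\pi\ge\frac{\alpha(1-\bar\phi)}4=6\epsilon(1-\bar\phi).\qquad∎$$

**Lemma 5** *Family II lies in $\mathfrak M(\mathbf g,0)$. Every policy satisfies $\rho^*-\rho^\pi\ge6\epsilon(1-\bar\phi)$ and has bias span at least $3/(4g_1)$. Moreover, $F\ge n/4$ and $Y\ge K_2/4$.*

*Proof.* (i) By (3), all forward transitions have positive probability. Together with the restarts, this makes every $P_\pi$ irreducible.

Write $P_\pi=Q_\pi+\beta e\nu^T$, where $\nu$ is uniform on $C_1$. In the order $C_1,\dots,C_d,u_1,\dots,u_d,\bot$, the matrix $Q_\pi$ is block triangular. Its diagonal blocks are the $B_j$, the numbers $1-x_j$, and $1-\beta$. Its eigenvalues are therefore $1-g_1,\dots,1-g_{n-1}$ and $1-\beta$.

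We have $Q_\pi e=(1-\beta)e$ and $P_\pi e=e$, and the two matrices induce the same map on $\mathbb R^n/\mathbb Re$. Hence $P_\pi$ has eigenvalues $1,1-g_1,\dots,1-g_{n-1}$.

(ii) The stationary equation is $\mu_\pi^T(I-Q_\pi)=\beta\nu^T$. We solve it block by block. The flow into $C_j$ is uniform, and we call its total $\ell_j$. Then
$$\mu_\pi(i)=\frac{\ell_j}{y_j|C_j|}\quad(i\in C_j),\qquad\ell_1=\beta,\qquad\ell_{j+1}=\ell_j\left(1-\frac{\beta+2p}{y_j}\right).$$
These quantities do not depend on $\pi$. By (3), $\ell_j\ge\beta(1-(\beta+2p)Y)\ge\beta/2$. Hence $\mu_\pi(i)\ge\beta Y\omega_i/2$ on $\mathcal D$.

The flow into $u_1$ is $p\sum_{i\in\mathcal D}\mu_\pi(i)(1+\alpha\phi_i)$. Each unit of this flow places on $u_1,\dots,u_d$ a total mass of
$$X'=\sum_j\frac1{x_j}\prod_{k<j}\left(1-\frac\beta{x_k}\right)\ge X(1-\beta X)=\frac{3X}4.$$
The gain is the product of this flow and $X'$. It is maximal when every $\phi_i$ equals 1, and
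$$\rho^*-\rho^\pi=X'p\alpha\sum_{i\in\mathcal D}\mu_\pi(i)(1-\phi_i)\ge\frac{3X}4\cdot\frac\alpha{8Y}\cdot\frac Y{8X}\,(1-\bar\phi)=6\epsilon(1-\bar\phi).$$

(iii) The vector $h=(I-Q_\pi)^{-1}r$ is a bias, since $L_\pi h=r-\beta(\nu^Th)e=r-\rho^\pi e$. It satisfies $h(\bot)=0$ and $h(u_1)=X'\ge3/(4g_1)$.

(iv) We have $F\ge(n-1)/3\ge n/4$. Monotonicity of $\mathbf g$ gives $2Y\ge\sum_{k=2}^{2d+1}1/g_k$. This sum consists of the $2d$ largest of the $n-2\le4d$ terms of $K_2$. Hence $Y\ge K_2/4$. ∎

#### 6.2.2 Proofs of the Lower Bounds

**Lower Bounds in Theorems 3, 5 and 7** In Family II, Lemma 5 lets us take $\bar\omega=4/n$, and $D=\alpha^2/(4Y)\le\alpha^2/K_2$. Lemma 3 gives, for every $\eta\in[0,1]$,
$$T(\mathbf g,\eta,\epsilon)\ge T(\mathbf g,0,\epsilon)=\Omega\left(\frac{nmK_2}{\epsilon^2}\right).\tag{9}$$
This completes Theorem 5.

The class in Theorem 7 contains $\mathfrak M((g,\dots,g),0)$, for which $K_2=(n-2)/g$. So (9) also completes Theorem 7.

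In Family I, $\bar\omega=1/(n-1)$ and $D=g_1\alpha^2$. For $\eta\ge13\epsilon$, Lemmas 3 and 4 give $T(\mathbf g,\eta,\epsilon)=\Omega(nm/(g_1\epsilon^2))$. Since $K_1=1/g_1+K_2$, this bound and (9) complete Theorem 3. ∎

**Proof of Theorem 6** Modify Family I by setting $\alpha_{ia}=\alpha$ for all $i$ and $a$, and let $\bot$ jump with probability $\beta(1+\alpha)$. The trace computation of Lemma 4 now gives $g_1(\pi)=g_1$, so the MDP lies in $\mathfrak M(\mathbf g,0)$. Flow balance gives $\rho^*=(1+\alpha)/2$.

An $\epsilon$-accurate estimate distinguishes $\alpha=0$ from $\alpha=5\epsilon$. The laws of the two runs must therefore be at total variation distance at least $1/2$. By (8), which also applies at $\bot$, each query contributes divergence at most $25g_1\epsilon^2$. Pinsker's inequality gives $25g_1\epsilon^2T\ge1/2$. ∎
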